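# Optimal Head Complexity of Universal Approximation with Softmax Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that $L\ge2$ layers of softmax attention, placed after one fixed affine embedding, approximate every $s$-Hölder sequence-to-sequence map on $[0,1]^{d\times n}$ to uniform error $\epsilon$ with

$$O\Big(\big(\epsilon^{-dn/s}/\log(1/\epsilon)\big)^{1/(2L-1)}\Big)$$

heads per layer. Here $n\ge2$ and $dn\ge4$. The network has polynomially bounded weights, no feed-forward layers and no added tokens. At two layers, the bound is below the cube root of the head count in the universality theorem of Hu et al. (2025). We also prove a lower bound of the same order, logarithm included, on the number of attention scores per layer. It allows any width, any hidden sequence length, arbitrary affine maps between layers and exponentially large weights. With an ordinary token-wise embedding and $d\ge2$, the optimal order is still attained when $(2L-1)(n-1)\ge dn$, and one more layer always suffices to reach it.

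## 1 Introduction

We study how many heads softmax attention needs in order to be a universal approximator. Hu et al. (2025, Theorem 3.3) show that two multi-head attention layers with linear connections approximate every continuous sequence-to-sequence map on a compact domain. Their construction assigns heads to each cell of a grid. For an $s$-Hölder target of $m=dn$ variables with $s\le1$, it uses order $\epsilon^{-m/s}$ heads and order $\epsilon^{-2m/s}$ parameters (their Remark C.1).

Later work changes where this cost is paid. Liu et al. (2025) use a single head, but lengthen the sequence to at least one token per cell. Hu et al. (2026) keep the sequence short and simulate a ReLU network, with a head count proportional to its width. A ReLU network of fixed depth needs width $\epsilon^{-m/(2s)}$ up to logarithms (Yarotsky, 2017; Bartlett et al., 2019). At fixed depth, that route therefore stops near the square root of the number of cells.

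Attention can do better because a head multiplies an entire value vector by an attention weight. A layer of $H$ heads thus multiplies the number of features by about $H$. After $L-1$ layers there are about $H^{L-1}$ features, and each of the last $H$ heads can store a table indexed by pairs of them. This gives room for $H^{2L-1}$ numbers. We show that all of this room can be used, at order $\log H$ bits per number, and that no more is available. Write

$$N_\epsilon:=\frac{\epsilon^{-m/s}}{\log(1/\epsilon)}.$$

**Contributions.** We prove three results.

- **Universal Approximation with $O(N_\epsilon^{1/(2L-1)})$ Heads.** The bound holds in the uniform norm for all $s>0$ and $L\ge2$, with $O(N_\epsilon)$ weights in total (Theorem 3.1). It extends to all continuous targets through their modulus of continuity (Corollary 3.1.1).
- **A Matching Lower Bound.** Depth-$L$ networks with at most exponentially large weights need $\Omega(N_\epsilon^{1/(2L-1)})$ attention scores in some layer, even for $L_1$ error (Theorem 3.2). Trading heads for tokens does not reduce this cost.
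- **Token-Wise Embeddings.** When attention is the only operation that mixes tokens, we attain the optimal order for $d\ge2$ and $(2L-1)(n-1)\ge dn$. For all $d,n\ge2$, three such layers need only $O(N_\epsilon^{1/3})$ heads (Theorem 4.1).

| Result | Layers | Heads per layer | Hidden length | Sequence-wise linear maps |
|---|---|---|---|---|
| Hu et al. (2025), $s\le1$ | $2$ | $O(\epsilon^{-m/s})$ | grows with $1/\epsilon$ | yes |
| Liu et al. (2025) | $1$ | $1$ | grows with $1/\epsilon$ | yes |
| Hu et al. (2026), integer $s$ | $O(\log\frac1\epsilon)$ | $O(\epsilon^{-m/s}\log\frac1\epsilon)$ | $n+1$ | padding only |
| Theorem 3.1 | $L\ge2$ | $O(N_\epsilon^{1/(2L-1)})$, optimal | $n$ | one fixed embedding |
| Theorem 4.1 | $L\ge2$ | $O(N_\epsilon^{1/(2L-3)})$ | $n$ | none |
| Theorem 4.1 | $L\ge d+1$ | $O(N_\epsilon^{1/(2L-1)})$, optimal | $n$ | none |

**Roadmap of Theoretical Results.** Lemma 3.1 limits the number of effective coefficients of a network, and leads to Theorem 3.2. Lemma 3.2 turns heads into gates, and leads to Theorem 3.1. Theorem 4.1 follows by rebuilding the first layer.

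**Related Work.** Appendix B discusses earlier results and credits the techniques that we borrow.

## 2 Preliminaries

**Notation.** The input is $X=[x_1,\dots,x_n]\in\mathcal X:=[0,1]^{d\times n}$. Throughout,

$$n\ge2,\qquad m:=dn\ge4,\qquad L\ge2,\qquad s>0.$$

Constants depend only on $d,n,s,L$, and $\epsilon>0$ is smaller than such a constant. We write $e_i$ for a standard basis vector, $\|\cdot\|_\infty$ for the largest absolute entry, and $\sigma(t)=1/(1+e^{-t})$. The norm $\|f\|_{L_p}$ is the $L_p(\mathcal X)$ norm of $X\mapsto\|f(X)\|_\infty$.

Let $s_0=\lceil s\rceil-1$. The class $\mathcal F^s$ consists of the maps $f:\mathbb R^{d\times n}\to\mathbb R^{d\times n}$ whose partial derivatives of order at most $s_0$ are bounded by $1$, and whose derivatives of order $s_0$ are $(s-s_0)$-Hölder with constant $1$.

**Attention Networks.** We use the layer of Hu et al. (2025), in which softmax acts on columns.

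**Definition 2.1 (Attention Layer).** For $Z\in\mathbb R^{D\times T}$, let

$$\mathrm{Attn}(Z)=\sum_{h=1}^HW_V^{(h)}Z\,\mathrm{Softmax}\big((W_K^{(h)}Z)^\top W_Q^{(h)}Z\big)W_O^{(h)}.$$

The matrices may have any compatible sizes. The $HT^2$ entries passed to softmax are the *scores* of the layer.

**Definition 2.2 (Network).** A network of depth $L$ computes

$$Y_1=A_1(X),\qquad Y_{\ell+1}=A_{\ell+1}\big(Y_\ell,\mathrm{Attn}^{(\ell)}(Y_\ell)\big),\qquad\Phi(X)=Y_{L+1}\in\mathbb R^{d\times n},$$

where the $A_\ell$ are arbitrary affine maps. Its *score count* is the largest number of scores in a layer. Its *magnitude* is the sum of the absolute values of all weights, including the coefficients of the $A_\ell$.

This class allows skip connections, padding and sequence-wise linear maps. Our constructions lie in a much smaller class.

**Definition 2.3 (Plain Stack and Embeddings).** A *plain stack* is a composition $\mathrm{Attn}^{(L)}\circ\cdots\circ\mathrm{Attn}^{(1)}$ on $n$ tokens in which every $W_O^{(h)}$ equals $I_n$. For $u_1,\dots,u_n\in\mathbb R^D$, let $\mathrm{Blk}(u_1,\dots,u_n)\in\mathbb R^{n(D+1)\times n}$ have $i$-th column $e_i\otimes(1,u_i)$. Define

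$$E_{\rm copy}(X)=\mathrm{Blk}(\mathrm{vec}\,X,\dots,\mathrm{vec}\,X),\qquad E_{\rm pos}(X)=\begin{bmatrix}X\\I_n\end{bmatrix}.$$

Neither embedding depends on the target or on $\epsilon$. The first is sequence-wise, since it copies the whole input into every token. The second is token-wise with a one-hot positional encoding.

## 3 Main Theory

Section 3.1 describes what a stack of attention layers can store. Section 3.2 uses this storage for approximation, and Section 3.3 shows that the resulting bound is sharp.

### 3.1 Attention as a Lookup Table with $H^{2L-1}$ Entries

We first remove the width from the description of a network.

**Lemma 3.1 (Effective Coefficients).** Let $\Phi$ have depth $L$, score count at most $G$ and magnitude at most $B$, where $B\ge3$. Let $p_\ell(X)\in[0,1]^G$ list the softmax entries of layer $\ell$, padded with zeros. Put

$$u_0=(1,\mathrm{vec}\,X),\qquad u_\ell=u_{\ell-1}\otimes(1,p_\ell).$$

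Then every score of layer $\ell$ is a quadratic form in $u_{\ell-1}$, and every entry of $\Phi(X)$ is a linear form in $u_L$. These forms have $O(G^{2L-1})$ coefficients in total. The coefficients are independent of $X$ and bounded by $(GB)^{O(1)}$.

In the other direction, attention implements the following operation exactly.

**Definition 3.1 (Gate Layer).** A layer of $g$ *gates* is a map

$$\Gamma(u)=\sum_{h=1}^g\sigma(q_h(u))\,V_h(u),$$

where each $q_h$ is a polynomial of degree at most two and each $V_h$ is a vector-valued affine map.

A gate with $q_h=0$ computes any affine map.

**Lemma 3.2 (Heads Implement Gates without Padding).** Let $\Gamma_1,\dots,\Gamma_n:\mathbb R^D\to\mathbb R^{D'}$ be layers of $g$ gates. There is an attention layer with $n(g+1)+1$ heads, key dimension $D+1$ and all $W_O^{(h)}=I_n$ such that

$$\mathrm{Attn}\big(\mathrm{Blk}(u_1,\dots,u_n)\big)=[\Gamma_1(u_1),\dots,\Gamma_n(u_n)]$$

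for all $u_1,\dots,u_n$. Each weight is $O(1+\Sigma)$, where $\Sigma$ is the sum of the absolute coefficients of the gates. With $n$ more heads, the output can instead be $\mathrm{Blk}(\Gamma_1(u_1),\dots,\Gamma_n(u_n))$.

Appendix D.1 proves both lemmas.

### 3.2 Sequence-to-Sequence Approximation with $O(N_\epsilon^{1/(2L-1)})$ Heads

**Theorem 3.1 (Universal Approximation with Few Heads).** For every $f\in\mathcal F^s$ there is a plain stack $\Phi$ of depth $L$ such that

$$\|f-\Phi\circ E_{\rm copy}\|_{L_\infty}\le\epsilon.$$

It has $O(N_\epsilon^{1/(2L-1)})$ heads per layer, $O(N_\epsilon)$ weights including zeros, and magnitude $\epsilon^{-O(1)}$.

**Corollary 3.1.1 (Continuous Targets).** Let $f:\mathcal X\to\mathbb R^{d\times n}$ be continuous, with modulus of continuity $\omega_f$. For all sufficiently large $H$, a plain stack $\Phi$ of depth $L$ with at most $H$ heads per layer satisfies

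$$\|f-\Phi\circ E_{\rm copy}\|_{L_\infty}\le C\,\omega_f\big((H^{2L-1}\log H)^{-1/m}\big).$$

**Remark 3.1 (Two Layers).** For $L=2$, our network has the form $\mathrm{Attn}^{(2)}\circ A_2\circ\mathrm{Attn}^{(1)}\circ A_1$ of Hu et al. (2025, Theorem 3.3), with $A_1=E_{\rm copy}$ and $A_2$ the identity. For $s\le1$, the head count falls from $O(\epsilon^{-m/s})$ to $O(N_\epsilon^{1/3})$, and the parameter count from $O(\epsilon^{-2m/s})$ to $O(N_\epsilon)$. Other compact domains reduce to $\mathcal X$ by rescaling and Tietze extension.

*Proof Sketch.* We use a grid with order $\epsilon^{-m/s}$ cells.

**Step 1: Compress the Target.** Group the cells into runs of length $\Theta(\log(1/\epsilon))$. Each of the $O(N_\epsilon)$ runs is described by one Taylor polynomial and one correction pattern from a small set.

**Step 2: Split the Address.** Divide the binary address of a run into $2L-1$ parts, each with $O(H)$ values.

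**Step 3: Read the Bits.** The first $L-1$ layers read the address. They also build a partition of unity over shifted grids, which handles inputs near cell boundaries.

**Step 4: Build Two Address Vectors.** The same layers form two vectors of length $O(H^{L-1})$, each encoding $L-1$ parts. A bilinear form in these vectors is a table lookup.

**Step 5: Decode.** The last layer spends its heads on the remaining part. Some heads look up Taylor coefficients. The others look up the place at which they should output a pattern, which gains the logarithm.

The full argument is in Appendices D.2 and D.3. ∎

### 3.3 The Bound Is Optimal

A head acting on many tokens does more work than a head acting on $n$ tokens. We therefore state the lower bound for the score count, which equals $n^2H$ for a plain stack with $H$ heads per layer.

**Theorem 3.2 (Lower Bound at Any Width and Length).** Let $G\ge1$ and $B\ge3$. Suppose every $f\in\mathcal F^s$ is within $L_1$ distance $\epsilon$ of some network of depth $L$, score count at most $G$ and magnitude at most $B$. Then

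$$G^{2L-1}\ge\frac{c\,\epsilon^{-m/s}}{\log(1/\epsilon)+\log\log B}.$$

The architecture and the weights may depend on $f$ in any way.

*Proof Sketch.* We describe each network by the coefficients of Lemma 3.1, and replace softmax by a piecewise rational function whose degree is logarithmic in $B$. A count of sign patterns then limits how many sums of bump functions the networks can approximate. Appendix D.4 gives the details. ∎

Theorems 3.1 and 3.2 combine as follows.

**Corollary 3.2.1 (Optimal Head Complexity).** Fix $1\le p\le\infty$ and a sufficiently large constant $C$, and let $\epsilon^{-C}\le B\le\exp(\epsilon^{-C})$. The least score count with which networks of depth $L$ and magnitude at most $B$ approximate all of $\mathcal F^s$ to $L_p$ error $\epsilon$ is

$$\Theta\big(N_\epsilon^{1/(2L-1)}\big).$$

Among such networks with hidden length $n$, the least number of heads per layer has the same order.

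## 4 Token-Wise Embeddings

In Theorem 3.1, the embedding is the only map that mixes tokens outside attention. We now remove this use of sequence-wise maps.

**Theorem 4.1 (Attention as the Only Token Mixer).** Let $d\ge2$. For every $f\in\mathcal F^s$ there is a plain stack $\Phi$ of depth $L$ and magnitude $\epsilon^{-O(1)}$ such that $\|f-\Phi\circ E_{\rm pos}\|_{L_\infty}\le\epsilon$. Its number of heads per layer is

$$O\Big(\max\Big\{N_\epsilon^{1/(2L-1)},\ \big(\epsilon^{2(n-1)/s}N_\epsilon\big)^{1/(2L-3)}\Big\}\Big).$$

If $(2L-1)(n-1)\ge dn$, this is the optimal order of Corollary 3.2.1.

The last condition holds for every $n$ when $L\ge d+1$. It also holds when $L=d=2$ and $n\ge3$.

**Remark 4.1 (Comparison).** The token-wise universality theorem of Hu et al. (2025, Theorem G.1) uses three layers and a padding token. Theorem 4.1 applies at two layers without padding. At three layers it needs at most $O(N_\epsilon^{1/3})$ heads.

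*Proof Sketch.* Token $i$ uses its own entries and the differences $x_j-x_i$ as coordinates. One softmax over $n$ tokens tests $n-1$ inequalities among these differences at once. Two rows of $X$ therefore supply the first factors of the two address vectors, and the later layers are built as before. Appendix D.5 completes the proof. ∎

## 5 Discussion and Conclusion

At a fixed depth $L\ge2$, the head complexity of Hölder approximation by softmax attention is the $(2L-1)$-th root of $N_\epsilon$. Each additional layer strictly improves the exponent, because it multiplies the lengths of both address vectors by the number of heads.

**Relation to Practical Transformers.** Our hidden width and key dimension grow like $H^{L-1}$, while the total number of weights remains $O(N_\epsilon)$. Depth thus saves heads in this construction, but does not remove the curse of dimensionality. The results concern representation and do not address training.

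**Limitations and Open Questions.** We do not track the dependence of constants on $d,n,s,L$, and we exclude $n=1$ and $dn\le3$. The lower bound loses its sharpness beyond exponentially large weights. For token-wise embeddings with $(2L-1)(n-1)<dn$, Theorems 3.2 and 4.1 leave a gap.

# Supplementary Material

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $d,n,m$ | Token dimension, sequence length, and $dn$ |
| $L,H,G,B$ | Depth, heads per layer, score count, magnitude |
| $K=2^\kappa$ | Number of grid cells per coordinate |
| $J=2^\iota$ | Number of cells in a run |
| $\eta$ | Number of bits in one address part |
| $\nu$ | Grid shift in $\{0,1\}^m$ |
| $k,k^\circ,j,y$ | Cell, first cell of its run, position in the run, position in the cell |
| $(a,b,c,t)$ | Address of a run |
| $\alpha_\ell,\beta_\ell$ | Address vectors after layer $\ell$ |

## B Related Work

**Universal Approximation by Attention.** The closest results are those of Hu et al. (2025), Liu et al. (2025) and Hu et al. (2026), compared in Section 1. For Transformers with feed-forward layers, universality goes back to Yun et al. (2020). Lai and Sun (2026), Shi and Liao (2026), He et al. (2026) and de Feo (2026) give rates for such models in terms of parameters or blocks. Our bounds concern attention alone, and measure heads at unrestricted width.

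**The Number of Heads.** Yu et al. (2025) study the effect of the head count on retrieval targets. Rajaraman et al. (2026) place the worst-case head complexity of $n$-bit Boolean functions in one layer between orders $2^n/n^2$ and $2^n$. We know of no earlier determination of the head complexity of a smoothness class at each fixed depth $L\ge2$.

**Techniques.** Our proofs use the following earlier ideas.

- Lemma 3.1 is a form of the expansion of attention into paths of heads (Dong et al., 2021; Elhage et al., 2021). Liu, Andoni and Hsu (2026) use the $H^L$ paths to bound the dimension needed to simulate attention networks.
- Huben and Morris (2023) implement neurons by heads, using masks and a bias token. Lemma 3.2 replaces these devices by a cancellation.
- Coding a function by increments of Taylor polynomials is due to Kolmogorov and Tikhomirov (1959). Yarotsky and Zhevnerchuk (2020) use it for ReLU networks.
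- Storing a table with two indices in a weight matrix underlies the width bounds of Lu et al. (2021). Gaining a logarithm by letting a weight select a location appears in the VC-dimension bound of Sakurai (1993).
- Finite differences of an activation are a standard source of products (Pinkus, 1999).
- The lower bound uses the layer-by-layer counting of Bartlett et al. (1998), which Yang et al. (2026) apply to hard attention. Deriving approximation bounds from such counts is standard (Yarotsky, 2017). The rational approximation of $e^{-t}$ is that of Cody et al. (1969).

The main new ingredient is the addressing scheme, which makes the full count of Lemma 3.1 available for uniform approximation and decodes it within the last layer.

## C Additional Theoretical Results

The first lemma combines an equality test and a product in a single layer.

**Lemma C.1 (Gated Product).** Fix $N_0\ge1$. There is a Lipschitz function $\chi$ with $\chi(0)=1$ and $|\chi(t)|\le Ce^{-|t|}$ that has the following property. Let $\Delta,g_1,\dots,g_{N_0}$ be polynomials of degree at most two, and let $0<\delta\le1$. Then $2^{N_0}$ gates compute $\chi(\Delta)g_1\cdots g_{N_0}$ with error at most $C\delta R^{N_0+1}$ wherever all $|g_i|\le R$. The gate coefficients are polynomially bounded in $1/\delta$ and the given coefficients. Here $C$ depends only on $N_0$.

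*Proof.* Choose $t_0$ with $\sigma^{(N_0)}(t_0)\ne0$, and set $\chi(t)=\sigma^{(N_0)}(t_0+t)/\sigma^{(N_0)}(t_0)$. Every derivative of $\sigma$ is $\sigma(1-\sigma)$ times a polynomial in $\sigma$, which gives the stated properties of $\chi$. The fundamental theorem of calculus, applied $N_0$ times, yields

$$\sum_{I\subseteq\{1,\dots,N_0\}}\frac{(-1)^{N_0-|I|}}{\delta^{N_0}\sigma^{(N_0)}(t_0)}\,\sigma\Big(t_0+\Delta+\delta\sum_{i\in I}g_i\Big)=\Big(\prod_ig_i\Big)\int_{[0,1]^{N_0}}\chi\Big(\Delta+\delta\sum_i\tau_ig_i\Big)\,d\tau.$$

The left side is a gate layer, and the integral is $\chi(\Delta)+O(\delta R)$. ∎

**Lemma C.2 (Balancing Labels).** Let $\pi_1,\dots,\pi_Q$ map a finite set $\mathcal T$ to $\mathbb Z_P$, and put $\mu=|\mathcal T|/P$. If $QPe^{-\mu/3}<1$, there is a map $\rho:\mathcal T\to\mathbb Z_P$ such that every $\pi_i+\rho$ takes each value at most $2\mu$ times.

*Proof.* Choose the values of $\rho$ independently and uniformly. Each of the $QP$ counts is binomial with mean $\mu$. By Chernoff's inequality, it exceeds $2\mu$ with probability at most $e^{-\mu/3}$. A union bound finishes the proof. ∎

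**Lemma C.3 (Rational Softmax).** Let $E_q(t)=\sum_{i=0}^qt^i/i!$. For $z\in\mathbb R^T$ with largest entry $z_*$, define

$$\mathrm{Softmax}^{[q]}(z)_j=\frac{E_q(z_*-z_j)^{-1}}{\sum_iE_q(z_*-z_i)^{-1}}.$$

Then $\|\mathrm{Softmax}^{[q]}(z)-\mathrm{Softmax}(z)\|_\infty\le4Te^{-q/8}$.

*Proof.* For $0\le t\le q/8$, Taylor's theorem gives

$$0\le E_q(t)^{-1}-e^{-t}\le\frac{t^{q+1}}{(q+1)!}\le(e/8)^{q+1}\le e^{-q}.$$

For $t>q/8$, the difference lies between $0$ and $E_q(q/8)^{-1}\le e^{-q/8}+e^{-q}$. Thus each $e^{z_j-z_*}$ is changed by at most $2e^{-q/8}$. In both versions of softmax, the numerators are at most one and the denominator is at least one. The error is therefore at most $2(T+1)e^{-q/8}$. ∎

We also cite the following consequence of Warren's theorem.

**Lemma C.4 (Warren, 1968; Anthony and Bartlett, 1999, Theorem 8.3).** Let $Q,D,N\ge1$. Any $Q$ real polynomials of degree at most $D$ in $N$ variables produce at most $(CQD)^N$ vectors of signs, where $C$ is an absolute constant.

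## D Proofs of Main Text

### D.1 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* We show by induction that each entry of $Y_\ell$ is a linear form in $u_{\ell-1}$ whose absolute coefficients sum to at most $R_\ell=B(GB^3)^{\ell-1}$. This holds for $\ell=1$.

Let $S^{(h)}$ be the softmax matrices of layer $\ell$. Then

$$\mathrm{Attn}^{(\ell)}(Y_\ell)_{i'k'}=\sum_{h,i,j,k}(W_V^{(h)})_{i'i}\,(Y_\ell)_{ij}\,S^{(h)}_{jk}\,(W_O^{(h)})_{kk'}.$$

This is a linear form in $u_\ell$ with absolute coefficient sum at most $GB^2R_\ell$. The vector $u_\ell$ contains $u_{\ell-1}$ and the constant $1$, so applying $A_{\ell+1}$ completes the induction.

Each score of layer $\ell$ is bilinear in the entries of $Y_\ell$. It is thus a quadratic form in $u_{\ell-1}$ with absolute coefficient sum at most $B^2R_\ell^2$. The number of coefficients is at most

$$\sum_{\ell=1}^LG(m+1)^2(G+1)^{2\ell-2}+m(m+1)(G+1)^L=O(G^{2L-1}).\qquad∎$$

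*Proof of Lemma 3.2.* Write $Z=\mathrm{Blk}(u_1,\dots,u_n)$ and $\bar u=(1,u)$. Let $\Pi_i$ extract the $i$-th block of rows, so that $\Pi_iZ=\bar u_ie_i^\top$.

For a gate $\sigma(q(u))V\bar u$ of $\Gamma_i$, choose a matrix $M$ with $\bar u^\top M\bar u=q(u)+\ln(n-1)$. Set

$$W_Q=\Pi_i,\qquad W_K=M^\top\Pi_i,\qquad W_V=V\Pi_i.$$

The score at $(i,i)$ is $q(u_i)+\ln(n-1)$, and all other scores vanish. The head therefore outputs

$$V\bar u_i\Big[\Big(\sigma(q(u_i))-\frac1n\Big)e_i^\top+\frac1n\mathbf 1_n^\top\Big].$$

For each $i$, add one head of this form with $q=\ln3$, taking $V$ to be $4/(3n-4)$ times the sum of the value matrices of $\Gamma_i$. Since $(\frac34-\frac1n)\frac4{3n-4}=\frac1n$, it cancels the terms $-\frac1ne_i^\top$ of the original gates.

Finally, add one head with zero scores whose $W_V$ is minus the sum of all previous $W_V$. It cancels every term containing $\mathbf 1_n^\top$, and the required output remains.

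For block output, apply this result to the maps $u\mapsto e_i\otimes(1,\Gamma_i(u))$, which have $g+1$ gates. ∎

### D.2 The Lookup Construction

Both upper bounds follow from one statement about gate layers.

**Proposition D.1.** Let $1\le r\le m/2$ be an integer. Let $f:\mathbb R^m\to\mathbb R$ satisfy the bounds defining $\mathcal F^s$ up to a constant factor. For $K=2^\kappa$ with $\kappa$ a sufficiently large integer, put

$$g=\max\big\{(K^m/\kappa)^{1/(2L-1)},\ (K^{m-2r}/\kappa)^{1/(2L-3)}\big\}.$$

Then a composition of $L$ gate layers approximates $f$ on $[0,1]^m$ with uniform error $O(K^{-s})$. Each layer has $O(g)$ gates and coefficients bounded by $K^{O(1)}$. Layer $\ell<L$ has $O(g^\ell)$ outputs.

If $(2L-1)r\ge m$, then $K^m/\kappa\le K^{(2L-1)r}$, so the first term attains the maximum in $g$.

*Proof.* We call the outputs of layers $1,\dots,L-1$ *features*. Each of these layers also passes on its inputs, at the cost of one gate.

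Write $A\approx A'$ when $|A-A'|\le K^{O(1)}e^{-K/8}$, uniformly over the inputs and indices under discussion. This relation survives sums of $K^{O(1)}$ terms and multiplication by factors of size $K^{O(1)}$. Put $\theta(x)=\sigma(Kx)$. This function is $K$-Lipschitz, and $\theta(x)\approx\mathbf 1[x>0]$ for $|x|\ge1/8$.

For an input $z\in[0,1]^m$ and a shift $\nu\in\{0,1\}^m$, define

$$\xi=(K-1)z+\nu/2\in[0,K)^m,\qquad k=\lfloor\xi\rfloor,\qquad y=\xi-k.$$

Call $z$ *safe for $\nu$* if every $\xi_v$ has distance at least $1/8$ from $\{1,\dots,K-1\}$. We carry out the construction for all $2^m$ shifts side by side, and usually omit $\nu$ from the notation.

**Step 1: Compress the Target.** Let $F(\xi)=K^sf((\xi-\nu/2)/(K-1))$. Its derivatives of order $s_0$ have Hölder constant $O(1)$. Let $T_k$ be the Taylor polynomial of degree $s_0$ of $y\mapsto F(k+y)$ at zero. Its coefficients are $O(K^s)$, and

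$$F(k+y)=T_k(y)+O(1)\qquad\text{for }y\in[0,2]^m.$$

Let $S$ be the shift on polynomials, $(ST)(y)=T(y+e_m)$. The polynomial $T_{k+e_m}-ST_k$ is $O(1)$ on the unit cube, so its coefficients are $O(1)$.

Let $J=2^\iota\le K$, to be chosen below. Write

$$j=k_m\bmod J,\qquad k^\circ=k-je_m.$$

The $J$ cells with the same $k^\circ$ form a *run*. Obtain $R_j$ by rounding the coefficients of $T_{k^\circ+je_m}-S^jT_{k^\circ}$ to the nearest integers. We call $(R_0,\dots,R_{J-1})$ the *pattern* of the run.

We have $R_0=0$. The polynomial $R_{j+1}-SR_j$ has integer coefficients, and they differ by $O(1)$ from those of $T_{k+e_m}-ST_k$. It therefore has $O(1)$ possible values. Hence the number $P$ of patterns is at most $2^{C_0J}$, for a constant $C_0\ge1$ independent of $J$ and $K$.

Take $J$ to be the largest power of two with $C_0J\le\kappa/(4L^2)$. Then

$$J=\Theta(\kappa),\qquad P\le K^{1/(4L^2)}.\tag{D.1}$$

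Label the patterns by $w\in\mathbb Z_P$, write them as $(R_j^w)_j$, and let $\pi(k^\circ)$ be the label of a run. All their coefficients are bounded by $K^{O(1)}$, and

$$f(z)=K^{-s}\big[T_{k^\circ}(y+je_m)+R_j^{\pi(k^\circ)}(y)\big]+O(K^{-s}).\tag{D.2}$$

**Step 2: Split the Address.** A run is specified by $M=m\kappa-\iota$ bits, namely all bits of $k$ except those of $j$. Set

$$\eta=\Big\lceil\max\Big\{\frac M{2L-1},\frac{M-2r\kappa}{2L-3}\Big\}\Big\rceil,\qquad p=\min\{\kappa,\lfloor\eta/r\rfloor\}.$$

The maximum is the solution $x$ of $(2L-3)x+2\min\{x,r\kappa\}=M$. Consequently,

$$2^\eta=\Theta(g),\qquad rp\le\eta,\qquad(2L-3)\eta+2rp=M+O(1).\tag{D.3}$$

Since $\iota=O(\log\kappa)$ and $m(L-1)/(2L-1)\ge4/3$, we also have $\iota\le\eta$ and $\kappa\le(L-1)\eta$.

Define $\lambda_\ell=\max\{\kappa-\ell\eta,\iota\}$ for $0\le\ell\le L-2$, and $\lambda_{L-1}=0$. For $1\le\ell\le L-1$, the *chunk of level $\ell$* of $k_v$ consists of its bits in positions $\lambda_\ell,\dots,\lambda_{\ell-1}-1$. Position zero is the least significant, and a chunk may be empty. Every chunk has at most $\eta$ bits. The bits of $j$ lie in a single chunk of level $L-1$.

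Let $a_1\in\{0,\dots,2^p-1\}^r$ consist of the leading $p$ bits of each of $k_1,\dots,k_r$. Define $b_1$ in the same way from $k_{r+1},\dots,k_{2r}$. These parts avoid the bits of $j$. This is clear if $2r<m$. If $2r=m$, then $\eta\le\lceil m\kappa/3\rceil$, so $p\le2\kappa/3+1\le\kappa-\iota$.

For $\ell=2,\dots,L-1$ in turn, let $a_\ell$ and $b_\ell$ each consist of $\eta$ unused bits from chunks of level less than $\ell$. To see that this is possible, note that those chunks contain $m\min\{(\ell-1)\eta,\kappa-\iota\}$ bits, none of which belongs to $j$. The parts $a_1,b_1,\dots,a_\ell,b_\ell$ need $2rp+2(\ell-1)\eta$ bits in total. By (D.3) and $m\ge4$, this total is at most

$$2\ell\eta\le m(\ell-1)\eta\qquad\text{and also at most}\qquad M-\eta+O(1)\le m(\kappa-\iota).$$

Write $a=(a_1,\dots,a_{L-1})$ and $b=(b_1,\dots,b_{L-1})$. By (D.3), $\eta+O(1)$ address bits remain. There are $m(L-1)$ chunks and $\eta\ge M/(2L-1)$, so some chunk contains at least $\kappa/(2L^2)$ of the remaining bits. Read the remaining bits of this chunk as an integer $t$, with range $\mathcal T\subseteq\{0,\dots,K-1\}$. Let $c$ consist of all other remaining bits.

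We now identify $k^\circ$ with $(a,b,c,t)$. The pair $(c,t)$ has $O(g)$ values, and (D.1) gives

$$\mu:=|\mathcal T|/P\ge K^{1/(4L^2)}.\tag{D.4}$$

**Step 3: Read the Bits.** Fix a coordinate $v$ and put $\xi^{(0)}=\xi_v$. Let $\mathcal I_\ell$ be the set of multiples of $2^{\lambda_\ell}$ in the open interval $(0,2^{\lambda_{\ell-1}})$. It has fewer than $2^\eta$ elements. For each $\tau\in\mathcal I_\ell$, layer $\ell\le L-1$ outputs the three features

$$\theta(\xi^{(\ell-1)}-\tau),\qquad\theta(\xi^{(\ell-1)}-\tau\pm\tfrac14).$$

The following quantities are then affine in the outputs of layer $\ell$:

$$\xi^{(\ell)}=\xi^{(\ell-1)}-2^{\lambda_\ell}\sum_{\tau\in\mathcal I_\ell}\theta(\xi^{(\ell-1)}-\tau),$$

$$\varphi^{(\ell)}=\sum_{\tau\in\mathcal I_\ell}\Big[\theta(\xi^{(\ell-1)}-\tau+\tfrac14)-\theta(\xi^{(\ell-1)}-\tau-\tfrac14)\Big].$$

We always have $0\le\varphi^{(\ell)}\le1$, because $\varphi^{(\ell)}$ sums increments of $\theta$ over disjoint intervals.

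Suppose $\xi_v$ has distance at least $1/8$ from all multiples of $2^{\lambda_\ell}$ in $(0,K)$. Induction on the level gives

$$\theta(\xi^{(\ell-1)}-\tau)\approx\mathbf 1[\xi_v\bmod2^{\lambda_{\ell-1}}\ge\tau],\qquad\xi^{(\ell)}\approx\xi_v\bmod2^{\lambda_\ell}.\tag{D.5}$$

These step functions and the constant $1$ span all functions of the chunk. At safe inputs, each of the following is therefore $\approx$ an affine function of the features:

- every bit of $k$, from the layer that reads its chunk onward;
- the integers $j$ and $t$, and the indicators of their possible values;
- every coordinate $y_v$, through $\xi^{(L-1)}$.

A hat denotes this affine function. Its coefficients are bounded by $K^{O(1)}$.

Next, use the quantities $\varphi^{(\ell)}$ for coordinate $v$ and shift $\nu_v=0$ to define

$$W_{v,0}=\prod_{\ell=1}^{L-1}(1-\varphi^{(\ell)}),\qquad W_{v,1}=1-W_{v,0},\qquad W_\nu=\prod_{v=1}^mW_{v,\nu_v}.$$

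We claim that

$$W_\nu\ge0,\qquad\sum_\nu W_\nu=1,\qquad W_\nu(z)\approx0\ \text{ if $z$ is not safe for $\nu$}.\tag{D.6}$$

Only the last property needs proof. Put $x=(K-1)z_v$ for a coordinate that violates safety.

- If $\nu_v=0$, then $|x-k_*|<1/8$ for some $k_*\in\{1,\dots,K-1\}$. Let $\ell\ge1$ be the first level at which $2^{\lambda_\ell}$ divides $k_*$. Equation (D.5) applies at all earlier levels, and $k_*\bmod2^{\lambda_{\ell-1}}$ belongs to $\mathcal I_\ell$. Its term in $\varphi^{(\ell)}$ is $\approx1$, so $W_{v,0}\approx0$.
- If $\nu_v=1$, then $x$ has distance at least $3/8$ from every integer. By (D.5) for the unshifted coordinate, every $\varphi^{(\ell)}\approx0$. Hence $W_{v,1}\approx0$.

**Step 4: Build Two Address Vectors.** Fix a constant power of two $\Lambda\ge r+2$. *Detectors* for $a_1$ are functions $\alpha_1[a_1']$ of $z$, one for each $a_1'\in\{0,\dots,2^p-1\}^r$. They must be bounded by $O(1)$ and satisfy, at safe inputs,

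$$\alpha_1[a_1']\approx\begin{cases}1,&a_1'=a_1,\\0,&\|a_1'-a_1\|_\infty\ge\Lambda.\end{cases}\tag{D.7}$$

The rest of the proof uses no other property of the detectors. Since $(a_1)_v=\lfloor2^{p-\kappa}\xi_v\rfloor$, the first layer can use the single gates

$$\alpha_1[a_1']=\theta\Big(r+1-\sum_{v=1}^r\big(2^{p-\kappa}\xi_v-(a_1')_v\big)^2\Big).$$

Indeed, the sum is less than $r$ in the first case of (D.7), and at least $(r+1)^2\ge r+2$ in the second. This takes $2^{rp}\le2^\eta$ gates.

For $2\le\ell\le L-1$, layer $\ell$ computes

$$\alpha_\ell[a_1',\dots,a_\ell']=\theta\Big(\tfrac12-\widehat{\mathrm{dist}}(a_\ell,a_\ell')\Big)\,\alpha_{\ell-1}[a_1',\dots,a_{\ell-1}'].$$

Here $\mathrm{dist}$ is the Hamming distance. For fixed $a_\ell'$, it is affine in the bits of $a_\ell$, which earlier layers have read. One gate for each $a_\ell'$ suffices, because its value map can copy the whole vector $\alpha_{\ell-1}$. The layer thus uses $2^\eta$ gates to produce at most $2^{\ell\eta}$ features. Define $\beta_\ell$ from $b$ in the same way.

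The *color* of $(a,b)$ is $(a_1,b_1)\bmod\Lambda$. It consists of $O(1)$ bits of $k$. For a color $\gamma$ and a table $U$ with entries bounded by $K^{O(1)}$, define the quadratic form

$$Q_{U,\gamma}=\sum_{(a',b')\text{ of color }\gamma}U(a',b')\,\alpha_{L-1}[a']\,\beta_{L-1}[b'].$$

Distinct vectors that agree modulo $\Lambda$ are at distance at least $\Lambda$. By (D.7) and the Hamming tests,

$$Q_{U,\gamma}\approx U(a,b)\quad\text{at safe inputs whose address has color }\gamma.\tag{D.8}$$

This completes layers $1,\dots,L-1$. They have the required sizes, and all their features are $O(1)$ on the whole cube.

**Step 5: Decode.** Apply Lemma C.2 to the at most $K^m$ maps $t\mapsto\pi(a,b,c,t)$. Its hypothesis holds for large $K$ by (D.1) and (D.4). We obtain $\rho:\mathcal T\to\mathbb Z_P$ such that, for each $(a,b,c,w)$, the equation

$$\pi(a,b,c,t)+\rho(t)=w$$

has at most $2\mu$ solutions $t$. List them without repetition as $U_{c,w,i}(a,b)$ for $1\le i\le\lfloor2\mu\rfloor$, and fill unused places with $-1$.

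The bracket in (D.2) now equals

$$\sum_{c',t'}\mathbf 1[c=c',\,t=t']\;T_{(a,b,c',t')}(y+je_m)\;+\sum_{c',w,i}\mathbf 1[c=c',\,t=U_{c',w,i}(a,b)]\;R_j^{\,w-\rho(t)}(y).\tag{D.9}$$

In the second sum exactly one indicator is nonzero, and for that term $w-\rho(t)=\pi(a,b,c,t)$. Both sums have $O(g)$ terms, since $P\lfloor2\mu\rfloor\le2|\mathcal T|$.

Split each term by color and into monomials. We obtain $O(g)$ terms of the form

$$\mathbf 1[\text{color}=\gamma,\ c=c',\ t=U(a,b)]\cdot A\cdot(\text{a monomial in $y$ or in $y+je_m$}).$$

Here $U$ is an integer table with entries in $[-1,K)$, which is constant for the terms of the first sum. The coefficient $A$ is a table indexed either by $(a,b)$ or by $(t,j)$, with entries bounded by $K^{O(1)}$. We replace the three factors as follows.

1. In the monomial, replace $y,j$ by $\hat y,\hat j$. This gives a product of at most $s_0$ affine functions of the features.
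2. Replace $A$ by $Q_{A,\gamma}$ or by $\sum_{t',j'}A(t',j')\,\hat{\mathbf 1}[t=t']\,\hat{\mathbf 1}[j=j']$, according to its type. Both have degree at most two in the features.
3. Replace the indicator by $\chi(K\Delta)$, where $\chi$ comes from Lemma C.1 and
$$\Delta=\hat t-Q_{U,\gamma}+K^{C_1}\,\widehat{\mathrm{dist}}\big((\text{color},c),(\gamma,c')\big).$$
The constant $C_1\ge1$ is chosen so that $|\hat t-Q_{U,\gamma}|\le K^{C_1}/2$ on the whole cube.

Consider the third replacement at a safe input. If the color or $c$ is wrong, the last term of $\Delta$ forces $|\Delta|\ge1/2$. Otherwise, (D.8) gives $\Delta\approx t-U(a,b)$, which is an integer. In every case, $\chi(K\Delta)\approx$ the indicator.

Let $f_\nu$ be $K^{-s}$ times the resulting sum. By (D.2) and (D.9), $f_\nu=f+O(K^{-s})$ at inputs that are safe for $\nu$. On the whole cube, $|f_\nu|\le K^{O(1)}$. Therefore (D.6) yields

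$$\sup_{z\in[0,1]^m}\Big|f(z)-\sum_\nu W_\nu(z)f_\nu(z)\Big|=O(K^{-s}).$$

Each $W_\nu$ expands into $O(1)$ products of at most $m(L-1)$ affine functions of the features. Take $N_0=m(L-1)+s_0+1$ in Lemma C.1, and pad shorter products with ones. Then $\sum_\nu W_\nu f_\nu$ is a sum of $O(g)$ expressions covered by that lemma, with all factors bounded by $K^{O(1)}$.

Choose $\delta=K^{-C_2}$ for a sufficiently large constant $C_2$. One layer of $O(g)$ gates, with coefficients bounded by $K^{O(1)}$, then computes this sum to error $K^{-s}$. This is layer $L$. ∎

### D.3 Proofs of Theorem 3.1 and Corollary 3.1.1

*Proof of Theorem 3.1.* Apply Proposition D.1 to each entry of $f$, with $z=\mathrm{vec}\,X$ and $r=\lfloor m/2\rfloor$. Choose a power of two $K=\Theta(\epsilon^{-1/s})$ for which the error is at most $\epsilon$. Since $(2L-1)r\ge3\lfloor m/2\rfloor\ge m$, we have $g=\Theta(N_\epsilon^{1/(2L-1)})$.

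For output token $i$, place its $d$ scalar constructions side by side. Starting from $E_{\rm copy}(X)$, apply Lemma 3.2 with block output in layers $1,\dots,L-1$ and ordinary output in layer $L$. The resulting plain stack computes the gate layers exactly, with $O(g)$ heads per layer.

A head of layer $\ell$ has $O(g^{2\ell-2})$ key and query weights. It has $O(g^{2\ell-1})$ value weights if $\ell<L$, and $O(g^{L-1})$ if $\ell=L$. The total is $O(g^{2L-1})=O(N_\epsilon)$. Each weight is bounded by $K^{O(1)}$, so the magnitude is $\epsilon^{-O(1)}$. ∎

*Proof of Corollary 3.1.1.* Put $\delta=(H^{2L-1}\log H)^{-1/m}$ and $\omega=\omega_f(\delta)$. If $\omega=0$, then $f$ is constant and Lemma 3.2 represents it exactly. Otherwise define, entry by entry,

$$\tilde f(X)=\min_{X'\in\mathcal X}\Big\{f(X')+\frac\omega\delta\|X-X'\|_\infty\Big\}.$$

Since $\|f(X)-f(X')\|_\infty\le\omega(1+\|X-X'\|_\infty/\delta)$, we have $\|f-\tilde f\|_{L_\infty}\le\omega$.

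The map $(\delta/\omega)(\tilde f-\tilde f(0))$ is $1$-Lipschitz and bounded by one on $\mathcal X$. Clipping its entries to $[-1,1]$ gives a member of $\mathcal F^1$ with the same values on $\mathcal X$. For a large constant $C$ and large $H$, Theorem 3.1 approximates it to error $C\delta$ with at most $H/2$ heads per layer. Rescale the last layer by $\omega/\delta$, and restore $\tilde f(0)$ with one more gate per token. ∎

### D.4 Proof of Theorem 3.2

We may assume $G\le\epsilon^{-m/s}$, since otherwise the conclusion is immediate.

**Step 1: A Family of Targets.** Let $\psi$ be smooth, supported in $(0,1)^m$, and equal to one on $[1/4,3/4]^m$. Put $K=\lfloor c_1\epsilon^{-1/s}\rfloor$ and $h=c_0K^{-s}$. For signs $\omega_k\in\{\pm1\}$ indexed by $k\in\{0,\dots,K-1\}^m$, define

$$f_\omega(X)=h\sum_k\omega_k\,\psi(K\,\mathrm{vec}\,X-k).$$

For a small constant $c_0$, the map with $(1,1)$ entry $f_\omega$ and all other entries zero belongs to $\mathcal F^s$. Choose $c_1$ so that $2^m\epsilon\le h/16$. Let $\Phi_\omega$ be the $(1,1)$ entry of an approximating network.

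For $y\in[1/4,3/4]^m$, define the sample points $X_k$ by $\mathrm{vec}\,X_k=(k+y)/K$. The average of $|\Phi_\omega(X_k)-h\omega_k|$ over $y$, $k$ and $\omega$ is at most $2^m\epsilon$. Fix $y$ for which the average over $k$ and $\omega$ is at most $h/16$.

By Markov's inequality, the error reaches $h/2$ on at most $1/8$ of the pairs $(\omega,k)$. Hence, for at least half of the $\omega$,

$$|\Phi_\omega(X_k)-h\omega_k|<h/2\quad\text{for at least three quarters of the }k.\tag{D.10}$$

**Step 2: Rational Surrogates.** By Lemma 3.1, the function computed by a network is determined by two pieces of data:

- the head counts and sequence lengths of its layers, with at most $G^{2L}$ choices;
- a coefficient vector $\vartheta\in\mathbb R^N$, where $N=O(G^{2L-1})$.

Keep these data, and replace every softmax in the recursion of that lemma by $\mathrm{Softmax}^{[q]}$. Denote the new vectors by $\tilde u_\ell$ and the new output by $\tilde\Phi$.

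Both $u_\ell$ and $\tilde u_\ell$ have entries in $[0,1]$. Softmax is $2$-Lipschitz in $\|\cdot\|_\infty$, so Lemmas 3.1 and C.3 give

$$\|u_\ell-\tilde u_\ell\|_\infty\le(GB)^{O(1)}\|u_{\ell-1}-\tilde u_{\ell-1}\|_\infty+4Ge^{-q/8}.$$

A single choice $q=O(\log(GB/\epsilon))$ therefore ensures $|\Phi_\omega-\tilde\Phi_\omega|\le h/4$ on $\mathcal X$ for every $\omega$.

When (D.10) holds, the signs of $\tilde\Phi_\omega(X_k)$ are within Hamming distance $K^m/4$ of $\omega$. By Hoeffding's inequality, a ball of this radius contains at most a fraction $e^{-K^m/8}$ of all $\omega$. The surrogates thus produce at least

$$\tfrac12e^{K^m/8}\tag{D.11}$$

sign vectors on the sample.

**Step 3: Counting Sign Vectors.** Fix the head counts and sequence lengths. We claim that, for each $\ell\le L$, the space of $\vartheta$ splits into $(GKq)^{O(N)}$ sets with the following property. On each set, every entry of every $\tilde u_\ell(X_k)$ is a quotient of polynomials in $\vartheta$ of degree $(Gq)^{O(1)}$, with positive denominator.

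For $\ell=0$ the entries are constant. Suppose the claim holds for $\ell-1$, and consider one of its sets. The scores of layer $\ell$ are sums of $G^{O(1)}$ terms, each a coordinate of $\vartheta$ times two such quotients. They are therefore quotients of the same kind.

Split the set according to the signs of the at most $K^mG^2$ differences between scores at the same sample point. Lemma C.4, applied to the numerators, bounds the number of pieces by $(GKq)^{O(N)}$. On each piece, every column of scores has a fixed maximizing index. The formula in Lemma C.3 then has degree $(Gq)^{O(1)}$ in $\vartheta$. Its denominators are positive because $E_q\ge1$ on $[0,\infty)$. Forming the tensor product proves the claim for $\ell$. The exponents remain constants because $L$ is fixed.

One more use of Lemma C.4, now for the outputs, bounds the number of sign vectors by $(GKq)^{O(N)}$. The factor $G^{2L}$ is absorbed in this bound. Comparison with (D.11) gives

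$$K^m=O\big(G^{2L-1}\log(GKq)\big)=O\big(G^{2L-1}(\log(1/\epsilon)+\log\log B)\big).$$

Since $K^m=\Theta(\epsilon^{-m/s})$, the theorem follows. ∎

### D.5 Proof of Theorem 4.1

**Step 1: Coordinates for Each Token.** For output token $i$, let $z$ list the $m$ numbers

$$\tfrac12(1+X_{lj}-X_{li})\quad(l\le d,\ j\ne i),\qquad X_{li}\quad(l\le d).$$

Set $r=n-1$. Put the differences from row $1$ first and those from row $2$ next. This is possible, and $r\le m/2$, because $d\ge2$.

The map $X\mapsto z$ is an affine bijection of $\mathbb R^m$ that sends $\mathcal X$ into $[0,1]^m$. In these coordinates, the entries of the $i$-th column of $f$ satisfy the hypothesis of Proposition D.1. Take $K=\Theta(\epsilon^{-1/s})$ so that its error is at most $\epsilon/2$. Then $g$ has the order stated in the theorem.

The first layer of that construction must supply the coordinates $z_v$, sigmoids of affine functions of one coordinate, and detectors satisfying (D.7). For block form, it must also supply the constant $1$. We now produce these features from $E_{\rm pos}(X)$.

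**Step 2: A Head That Writes to One Token.** For any $w,w_j\in\mathbb R^d$ and $c_{jk}\in\mathbb R$, a head can give key $j$ and query $k$ the score

$$w^\top x_j+w_j^\top x_k+c_{jk}.$$

Indeed, this expression is bilinear in $(x_j,e_j)$ and $(x_k,e_k)$, because $\mathbf 1_n^\top e_k=1$. Through the positional rows, give token $i$ any fixed value vector $V$ and all other tokens the value zero. With $w_i=0$ and $c_{ii}=0$, output column $i$ is

$$\frac{V}{1+\sum_{j\ne i}\exp\big(w^\top(x_j-x_i)+w_j^\top x_i+c_{ji}\big)}.\tag{D.12}$$

All vectors $w,w_j,V$ used below are bounded by $K^{O(1)}$. For $k\ne i$, take $c_{ik}=-K^C$ with $C$ a large constant, and $c_{jk}=0$ for $j\ne i$. The other output columns are then $\approx0$. In the same way, we can suppress any term of the sum in (D.12).

**Step 3: The Required Features.** Keeping one term in (D.12) gives the sigmoid of any required affine function of one $z_v$, up to $\approx$. This includes constants. It also gives the coordinates themselves, through

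$$z_v=\frac4\delta\Big(\sigma(\delta z_v)-\frac12\Big)+O(\delta^2).$$

For the detectors, keep all $n-1$ terms, with $w_j=0$ and $w=-\frac12K(K-1)e_1$. Suitable offsets $c_{ji}$ give

$$D_\tau=\Big(1+\sum_{v=1}^re^{-K(\xi_v-\tau_v)}\Big)^{-1}.$$

Let each $\tau_v$ range over $-1$, $K+1$ and the multiples of $2^{\kappa-p}$ in $(0,K)$. This takes $(2^p+1)^r=O(g)$ heads for each shift. At safe inputs,

$$D_\tau\approx\prod_{v=1}^r\mathbf 1[\xi_v\ge\tau_v].$$

Inclusion–exclusion over the $2^r$ corners of a cell gives a function that is bounded by $2^r$ and is $\approx\mathbf 1[a_1=a_1']$ at safe inputs. These functions satisfy (D.7), and the value vectors form the required linear combinations. Replacing $e_1$ by $e_2$ gives the detectors for $b_1$.

**Step 4: Assembly.** Let $u_i(X)$ be the first-layer feature vector for token $i$, with these detectors. Construct layers $2,\dots,L$ from Proposition D.1 and Lemma 3.2. On the input $\mathrm{Blk}(u_1(X),\dots,u_n(X))$, they have error at most $\epsilon/2$.

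These layers have magnitude $K^{O(1)}$. Their scores are bilinear, softmax is bounded and Lipschitz, and the depth is fixed. Their composition is therefore $K^{C_3}$-Lipschitz on inputs with entries $O(1)$, for a constant $C_3$.

Only now choose $\delta=K^{-C_4}$ in Step 3, with $C_4$ a sufficiently large constant. Steps 2 and 3 give one attention layer, with $O(g)$ heads and magnitude $K^{O(1)}$, whose output on $E_{\rm pos}(X)$ is within $\epsilon K^{-C_3}/2$ of $\mathrm{Blk}(u_1(X),\dots,u_n(X))$. The total error is at most $\epsilon$.

If $(2L-1)(n-1)\ge m$, the first term attains the maximum in $g$, and Theorem 3.2 shows that this order is optimal. ∎
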